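# Every Sketch Can Be Made Private: A Characterization of Differential Privacy with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson-Lindenstrauss mechanism pads a dataset with public records and then publishes a multiplicative approximation of the padded dataset. It handles only quadratic queries, and only one query at a time. We show that padding suffices for every family of non-negative linear queries, with all queries answered at once, and we determine how much padding is needed.

Suppose that a family has non-private sketches of $S$ bits. We prove that there is a public padding of total weight $\widetilde O(S)$ such that every padded dataset can be released within a factor $1\pm\varepsilon$ under pure differential privacy. Conversely, if padding of weight $K$ suffices on every subset of the universe, then the family has sketches of $\widetilde O(K)$ bits. The additive error on a query is thus $\widetilde O(S)$ times its *average* value on a record. The known general reduction pays $S$ times its *maximum* value.

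More generally, we characterize up to logarithmic factors all query-dependent additive errors that can accompany a $1\pm\varepsilon$ factor. Under approximate privacy, the upper bounds also hold for continual release with insertions and deletions. Applications include $\ell_p$ subspace embeddings, hypergraphs, sums of norms, symmetric submodular functions, and linear codes. The results are information-theoretic: we do not claim polynomial running time.

**Keywords.** Differential Privacy, Sketching, Johnson-Lindenstrauss Transform, Sparsification.

## 1 Introduction

The Johnson-Lindenstrauss lemma says that a random matrix $\Phi$ with few rows preserves $\|Av\|_2^2$ within a factor $1\pm\varepsilon$ for any fixed vector $v$. Blocki *et al.* [BBDS12] showed that, for Gaussian $\Phi$, the sketch $\Phi A$ is differentially private once the singular values of $A$ are large. This can be arranged by adding public data: a light complete graph for cut queries, or rows of a scaled identity matrix for covariance queries. We call such data *padding*.

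Upadhyay [Upa14] sought to turn this into a method for making efficient sketches private, including in the turnstile model. That paper gives counterexamples for several standard sketches. It also repeats a question of [BBDS12]: can errors be corrected so that all cuts are answered, while the additive error stays small?

Behind both is a question that does not involve Euclidean norms. *If a family of queries can be sketched, can it be released privately after padding, and how much padding does it take?* We answer it for arbitrary non-negative linear queries over a finite universe. In the introduction, $\widetilde O$ hides polylogarithmic factors and polynomial dependence on the accuracy and privacy parameters.

> **Theorem** (Informal). If a family of queries has $S$-bit sketches that answer all queries with small relative error, then there is a public weighted dataset $p$ of total weight $\widetilde O(S)$ with the following property. A differentially private mechanism maps each dataset $h$ to a dataset $\widehat h$ such that, with high probability,
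> $$q(\widehat h+p)=(1\pm\varepsilon)\,q(h+p)\quad\text{for all queries } q .$$
> Conversely, if weight $K$ suffices on every subset of the universe, then the family has sketches of $\widetilde O(K)$ bits.

The formal statements are Theorems 5 and 9. Each direction changes the relative accuracy by a polylogarithmic factor. The sketch can be any data structure. It need not be linear or stable.

### 1.1 Contributions and Techniques

**From the worst record to the average record.** The standard way to make a sketch private is to run the exponential mechanism over its $2^S$ possible values [MT07, BLR08]. The result is accurate for some dataset that differs from the input in $O(S)$ unknown records. The additive error on $q$ is therefore $O(S\max_x q(x))$. We replace the maximum by the mean under one public distribution $\mu$, which serves all queries and all datasets.

**Example 1.** For cuts in an $n$-vertex graph, $S=\widetilde O(n)$ and $\max_xq(x)=1$. The standard bound is $\widetilde O(n)$ even for the cut around one vertex. By symmetry, our $\mu$ is uniform on pairs of vertices, so the cut around a vertex set $W$ has additive error $\widetilde O(|W|)$. The general theorem thus recovers the complete-graph padding of [BBDS12], for all cuts simultaneously.

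| Method | Queries | Guarantee | Additive error |
|---|---|---|---|
| Johnson-Lindenstrauss [BBDS12] | quadratic forms | each query | $\widetilde O(\lVert v\rVert_2^2)$ |
| Exponential mechanism on sketches | any family | all queries | $O(S\max_x q(x))$ |
| PREM [GGK+25] | finite family $\mathcal Q$ | all queries | $\widetilde O(\mathrm{poly}(\log\lvert\mathcal Q\rvert)\max_x q(x))$ |
| Efficient cut release [EKK+26, LM26] | graph cuts | all queries | $\widetilde O(n)$ |
| This paper | any family | all queries | $\widetilde O(S\,\mathbb E_{x\sim\mu}q(x))$ |

*Table 1: Private mechanisms with relative error $\varepsilon$.*

**Which additive errors are achievable.** The padding theorem comes from a criterion for an arbitrary additive error $b(q)$.

> **Theorem** (Informal). Up to the factors hidden in $\widetilde O$, additive error $b(q)$ is achievable together with small relative error if and only if the following holds for every $t$: the functions $\min(1,sq)$ with $s\,b(q)\le t$ shatter only $\widetilde O(t)$ records at a margin comparable to the relative error. The criterion is the same for a single release and for continual release with insertions and deletions.

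The formal statements are Theorems 4 and 8.

**Proof technique.** The main step is the construction of $\mu$. If no distribution meets the criterion, the minimax theorem gives a random shattered set whose shattering queries are small, on average, at every fixed record. Independent copies of this set barely interfere with one another. Their union then stores more than $S$ bits that can be read from a sketch, a contradiction.

The criterion implies that the level set of $q$ at height $\theta$ has an approximate description of length about $b(q)/\theta$. It remains to count each set with error proportional to its description length, and to integrate over $\theta$. Our pure mechanism repeatedly halves the number of records that its estimate fails to explain. Our streaming mechanism charges a record only when it lies in an updated set, and moves heavily charged records to a new level.

### 1.2 Related Works

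Private release of all cuts has been studied in [EKKL20, ACD+25, FLP+26]. Nearly linear additive error is now achievable in polynomial time [EKK+26, LM26]. Those algorithms are efficient and specific to graphs, while ours are general and inefficient. Lev *et al.* [LSS+26] give fast private Euclidean sketches.

For general queries, the closest results are PREM [GGK+25] and Roth's bounds by fat-shattering dimension [Rot10]. Both give all queries a common additive error. Relative error under continual release is studied in [ACS26, LWY26].

Theorem 2 is a relative of the counting bounds for cuts [Kar93] and codes [KPS24]. It is closest to the work of Brakensiek and Guruswami [BG25], who use a minimax argument to sparsify arbitrary $0/1$ families non-privately.

Our mechanisms use several known ideas:

- distance-to-dataset scores [AD20];
- iterated refinement of a public upper bound [KLSU19];
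- private multiplicative weights [HR10, HLM12];
- charging only affected records [KMS21, CL23].

Theorem 8 is a reconstruction attack in the style of [DN03, Rot10]. We use no theorem of [Upa14].

**Organization of the paper.** Section 2 gives definitions. Section 3 constructs $\mu$, and Section 4 gives the mechanisms. Section 5 proves the converses. Section 6 treats examples, and Section 7 lists open problems.

## 2 Preliminaries and Notations

The universe $\mathcal X$ has $N\ge2$ elements. A *dataset* is a vector $h\in\mathbb N^{\mathcal X}$ with $|h|=\|h\|_1$ records. The integer $m\ge3$ is a public bound on the number of records. We identify sets with their indicator vectors. The letters $c,C$ denote positive universal constants.

A *query* is a function $q:\mathcal X\to[0,\infty)$, and $q(w)=\sum_xq(x)w_x$ for $w\in\mathbb R^{\mathcal X}$. We fix a family $\mathcal Q$ of queries, possibly infinite. A *table* is a function $a:\mathcal Q\to\mathbb R$, and a *profile* is a function $b:\mathcal Q\to[0,\infty)$. A *multiple* is a pair $(s,q)$ with $s\ge0$, written $sq$. We set $a(sq)=s\,a(q)$ and $b(sq)=s\,b(q)$.

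Given a profile, a table is *$(\varepsilon,\lambda)$-accurate* for $h$ if
$$|a(q)-q(h)|\le\varepsilon q(h)+\lambda b(q)\quad\text{for all }q\in\mathcal Q .$$
A vector $w$ is accurate if the table $q\mapsto q(w)$ is.

**Definition 1.** A mechanism $\mathfrak M$ is *$(\alpha,\beta)$-differentially private* if $\Pr[\mathfrak M(h)\in E]\le e^\alpha\Pr[\mathfrak M(h')\in E]+\beta$ for all events $E$ and all $h,h'$ with $\|h-h'\|_1\le1$.

A *turnstile stream* is a collection of records, fixed in advance. Each has an insertion time and possibly a later deletion time in $\{1,\dots,T\}$. The mechanism sees these events as they occur and produces an output at every time. Neighbouring streams differ in one record, together with its insertion and deletion. Privacy refers to the whole output sequence.

**Definition 2.** The family $\mathcal Q$ has *$(S,\zeta)$-sketches for $m$ records* if some list of at most $2^S$ tables contains a $(\zeta,0)$-accurate table for every dataset with at most $m$ records.

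A randomized sketch that answers all queries with probability $1/2$ gives such a list. One fixes $O(m\log N)$ seeds and stores the index of a successful one.

**Definition 3.** Let $0<\gamma\le1/2$. A *$\gamma$-frame of size $k\ge1$* consists of $k$ distinct points $x$, a threshold $\theta_x\in[\gamma,1-\gamma]$ for each point, and a multiple $q_\sigma$ for each subset $\sigma$ of the points. On these points we require
$$q_\sigma(x)\le\theta_x-\gamma\ \text{ if }x\in\sigma,\qquad q_\sigma(x)\ge\theta_x+\gamma\ \text{ if }x\notin\sigma .$$
The subsets $\sigma$ are called *patterns*. The *cost* of the frame is $\max_\sigma b(q_\sigma)$. The *shattering ratio* $\Lambda_\gamma$ of the profile $b$ is the supremum of size divided by cost, over $\gamma$-frames of size at most $m$.

A set carries a frame of cost at most $t$ exactly when it is $\gamma$-shattered, in the sense of fat-shattering dimension, by
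$$F_t=\{\min(1,sq):\ q\in\mathcal Q,\ s\ge0,\ s\,b(q)\le t\}.$$
If $q(x)>0$, the multiples $0\cdot q$ and $q/q(x)$ form a frame on $\{x\}$. So whenever $\Lambda_\gamma$ is finite,
$$\max_xq(x)\le\Lambda_\gamma\,b(q).\tag{1}$$

**Theorem 1** (Alon *et al.* [ABCH97]). Let $n\ge2$, $d\ge1$ and $\gamma\le1/32$. Let $F$ be a class of $[0,1]$-valued functions on at most $n$ points that $\gamma$-shatters no set of more than $d$ points. Then $F$ has a cover of radius $4\gamma$ in the supremum norm with at most $\exp(Cd\ln^2(n/\gamma))$ elements.

We also use the exponential mechanism [MT07]. Let $Y$ be finite, and let the score $d(y,h)$ be $1$-Lipschitz in $h$ for the $\ell_1$ norm. Drawing $y\in Y$ with probability proportional to $e^{-\alpha d(y,h)/2}$ is $(\alpha,0)$-differentially private. With probability at least $1-\delta$, the score of the result is within $(2/\alpha)\ln(|Y|/\delta)$ of the minimum.

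## 3 A New Distribution over Records

The main result of this section does not involve privacy.

**Theorem 2.** Let $S\ge1$ be an integer and $0<\gamma\le1/2$. Suppose that $\mathcal Q$ has $(S,\gamma/60)$-sketches for $6S$ records. Then there is a probability distribution $\mu$ on $\mathcal X$ such that the profile $b(q)=q(\mu)$ satisfies
$$\Lambda_\gamma\le 26400\,S/\gamma .$$
One can take $\mu$ to be invariant under all permutations of $\mathcal X$ that preserve $\mathcal Q$.

We first show that approximate answers nearly determine a pattern.

**Lemma 3.** Fix a $\gamma$-frame of size $k$ and a table $a$, and let $\zeta=\gamma/60$. Let $G$ be a set of patterns such that
$$|a(q_\sigma)-q_\sigma(\sigma')|\le\zeta q_\sigma(\sigma')+\zeta k\quad\text{for all }\sigma,\sigma'\in G .$$
Then any two members of $G$ differ in at most $k/10$ points, and $|G|\le2^{k/2}$.

*Proof.* For $\sigma,\sigma'\in G$,
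$$(1-\zeta)q_\sigma(\sigma')-\zeta k\le a(q_\sigma)\le(1+\zeta)q_\sigma(\sigma)+\zeta k .$$
Since $q_\sigma(\sigma)\le k$, this gives $q_\sigma(\sigma')-q_\sigma(\sigma)\le4\zeta k/(1-\zeta)\le\gamma k/10$. Add the same inequality with $\sigma$ and $\sigma'$ exchanged:
$$\frac{\gamma k}{5}\ \ge\sum_{x\in\sigma'\setminus\sigma}(q_\sigma-q_{\sigma'})(x)+\sum_{x\in\sigma\setminus\sigma'}(q_{\sigma'}-q_\sigma)(x)\ \ge\ 2\gamma\,|\sigma\triangle\sigma'| .$$
A Hamming ball of radius $k/10$ has at most $2^{k/2}$ elements, because the binary entropy of $1/10$ is below $1/2$. ∎

*Proof of Theorem 2.* In this proof we consider frames of all sizes, and $\zeta=\gamma/60$.

**Frames have size at most $2S$.** A larger frame restricts to one of size $k=2S+1$. Each of its $2^k$ patterns has an accurate table in the list. By Lemma 3, one table serves at most $2^{k/2}$ patterns. Hence $k\le2S$, a contradiction.

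**Duality.** For a frame $\Gamma$, let $k_\Gamma$ be its size and let $\bar q_\Gamma$ be the average of $q_\sigma$ over all patterns. Put $\rho=\gamma/(26400S)$. It suffices to find $\mu$ with
$$\bar q_\Gamma(\mu)\ge\rho k_\Gamma\quad\text{for every frame }\Gamma,\tag{2}$$
since the cost of $\Gamma$ is at least $\bar q_\Gamma(\mu)$. The solutions of (2) form a convex set that is invariant under the symmetries of $\mathcal Q$. Averaging therefore gives the last claim of the theorem.

Suppose that (2) has no solution. By compactness of the simplex, finitely many of its constraints already have no solution. Apply the minimax theorem to the payoff $\bar q_\Gamma(x)-\rho k_\Gamma$. We obtain a random frame $\Gamma$ such that, with $\bar k=\mathbb E\,k_\Gamma$,
$$\mathbb E\,\bar q_\Gamma(x)<\rho\bar k\quad\text{for every }x\in\mathcal X.\tag{3}$$

**Independent frames interfere little.** Draw $M=\lceil9S/\bar k\rceil$ independent copies $\Gamma_1,\dots,\Gamma_M$, with sizes $k_i$ and average queries $\bar q_i$. Then $9S\le M\bar k\le11S$. Let $u_i$ be the dataset of all points of all frames other than $\Gamma_i$, counted with multiplicity. By independence and (3),
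$$\mathbb E\sum_i\bar q_i(u_i)\le\rho\,(M\bar k)^2 .$$
Call $i$ *good* if $\bar q_i(u_i)\le\gamma k_i/1200$. The expected total size of the other frames is at most
$$(1200/\gamma)\,\rho\,(M\bar k)^2\le M\bar k/2 .$$
So in some outcome the good frames have total size at least $4.5S$. Fix this outcome. Each frame has size at most $2S$, so there is a set $I$ of good indices whose total size $K$ satisfies $4S<K\le6S$.

**Counting.** For $i\in I$, call a pattern $\sigma$ of $\Gamma_i$ *quiet* if $q_\sigma(u_i)\le\zeta k_i/2$. By Markov's inequality, at least $0.9\cdot2^{k_i}\ge2^{3k_i/4}$ patterns are quiet. There are therefore at least $2^{3K/4}$ tuples $(\sigma_i)_{i\in I}$ of quiet patterns. Each tuple gives a dataset $h=\sum_{i\in I}\sigma_i$ with at most $6S$ records. Assign to the tuple a table from the list that is accurate for $h$.

Fix a table $a$ and an index $i\in I$. Let $G_i$ be the set of $i$-th coordinates of tuples assigned to $a$. Take $\sigma,\sigma'\in G_i$, and let $h$ come from such a tuple with $i$-th coordinate $\sigma'$. Then
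$$0\le q_\sigma(h)-q_\sigma(\sigma')\le q_\sigma(u_i)\le\zeta k_i/2 .$$
Together with $|a(q_\sigma)-q_\sigma(h)|\le\zeta q_\sigma(h)$, this gives the hypothesis of Lemma 3. Thus $|G_i|\le2^{k_i/2}$, and at most $2^{K/2}$ tuples are assigned to $a$. The list has at least $2^{K/4}>2^S$ tables, a contradiction. ∎

## 4 Applications in Differentially Private Algorithms

Throughout this section, $0<\alpha,\varepsilon\le1$ and $0<\beta,\delta\le1/2$. Put
$$L=\ln(m/\varepsilon),\qquad L'=\ln\big(mNT/(\varepsilon\beta\delta)\big).$$

**Theorem 4.** Let $\mathcal Q$ be any family and $b$ any profile for which the shattering ratio below is finite.

(a) Let $\gamma=\varepsilon/(800\lceil\log_2m\rceil)$. There is an $(\alpha,0)$-differentially private mechanism that, on every dataset with at most $m$ records, returns an $(\varepsilon,\lambda)$-accurate dataset with probability at least $1-\delta$, where
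$$\lambda=O\!\left(\frac{\Lambda_\gamma L^7\ln(N/\delta)}{\alpha\varepsilon}\right).$$

(b) Let $\gamma=\varepsilon/48$. There is an $(\alpha,\beta)$-differentially private mechanism for turnstile streams that outputs a non-negative vector at every time. On every stream with at most $m$ records in total, with probability at least $1-\delta$, each output is $(\varepsilon,\lambda)$-accurate for the dataset present at that time, where
$$\lambda=O\!\left(\frac{\Lambda_\gamma L'^{\,7}}{\alpha\varepsilon^2}\right).$$

Take $\mu$ from Theorem 2 and set $p=(\lambda/\varepsilon)\mu$. This gives our main result.

**Theorem 5.** Suppose that $\mathcal Q$ has $(S,\,c\varepsilon/\log m)$-sketches for $6S$ records. Then there are a public vector $p\ge0$ with
$$|p|=O\!\left(\frac{S\,L^8\ln(N/\delta)}{\alpha\varepsilon^3}\right)$$
and an $(\alpha,0)$-differentially private mechanism with the following guarantee. On every dataset $h$ with at most $m$ records, it returns a dataset $\widehat h$ such that, with probability at least $1-\delta$,
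$$|q(\widehat h)-q(h)|\le\varepsilon\,q(h+p)\quad\text{for all }q\in\mathcal Q .$$
Under $(\alpha,\beta)$-differential privacy, the same guarantee holds at all times of a turnstile stream, with weighted outputs and $|p|=O(S L'^{\,7}/(\alpha\varepsilon^4))$.

The rest of the section proves Theorem 4. Write $\Lambda=\Lambda_\gamma$. We discard queries that vanish identically, so $\Lambda\,b(q)>0$ by (1).

### 4.1 Reducing queries to sets

**Lemma 6.** Let $\gamma\le1/32$ and $\xi=16\gamma$. Let $U\subseteq\mathcal X$ have at most $n$ points, where $n\ge2$. There is a finite list $\mathcal A$ of subsets of $U$, with lengths $\ell(A)\ge1$ satisfying $\sum_Ae^{-\ell(A)}\le1$, that has the following property.

Let $h$ be a dataset with at most $m$ records and let $w\ge0$, both supported on $U$. Suppose that $s\ge1$ and
$$|w(A)-h(A)|\le\xi h(A)+s\,\ell(A)\quad\text{for all }A\in\mathcal A,\tag{4}$$
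where $w(A)=\sum_{x\in A}w_x$. Then $w$ is $\big(3\xi,\ Cs\Lambda\ln^2(n/\gamma)\ln m\big)$-accurate for $h$.

*Proof.* Consider an integer $j\ge0$ with $2^j<m$. By the definition of $\Lambda$, the class $F_{2^j/\Lambda}$ does not $\gamma$-shatter $2^j+1$ points. Theorem 1 gives a cover of its restriction to $U$, of radius $\xi/4$. For each function $f'$ in this cover, put the set $\{x\in U:f'(x)\ge1-\xi/4\}$ in $\mathcal A$ with length $D2^j$, where $D=C\ln^2(n/\gamma)$. Also include $U$ itself with length $1$. For large enough $C$, we have $\sum_Ae^{-\ell(A)}\le1$.

Fix $q$, and take all level sets inside $U$. Put $\theta_1=\Lambda b(q)$ and $\theta_0=2\theta_1/m$. For $\theta\in(\theta_0,\theta_1]$, choose $j$ with $\theta_1/\theta\le2^j<2\theta_1/\theta$. Then $2^j<m$.

The function $\min(1,q/((1+\xi)\theta))$ belongs to $F_{2^j/\Lambda}$. It equals $1$ where $q\ge(1+\xi)\theta$, and it is below $1-\xi/2$ where $q<\theta$. Hence some $A_\theta\in\mathcal A$ satisfies
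$$\{q\ge(1+\xi)\theta\}\subseteq A_\theta\subseteq\{q\ge\theta\},\qquad\ell(A_\theta)\le2D\theta_1/\theta .$$
By (4),
$$w\{q\ge(1+\xi)\theta\}\le(1+\xi)\,h\{q\ge\theta\}+2sD\theta_1/\theta,$$
$$w\{q\ge\theta\}\ge(1-\xi)\,h\{q\ge(1+\xi)\theta\}-2sD\theta_1/\theta .$$

We integrate over $\theta$, using $q(w)=\int_0^\infty w\{q\ge\theta\}\,d\theta$. The range $\theta>\theta_1$ contributes nothing, by (1). Applying (4) to $U$ gives $|w|\le2m+s$, so the range $\theta\le\theta_0$ contributes $O(s\theta_1)$ for both $w$ and $h$. Therefore
$$\frac{1-\xi}{1+\xi}\,q(h)-O(sD\theta_1\ln m)\ \le\ q(w)\ \le\ (1+\xi)^2q(h)+O(sD\theta_1\ln m).$$
This proves the lemma. ∎

**Lemma 7.** Let $\gamma\le1/32$, let $\tau\ge1$ be an integer, and let $u$ be a dataset with at most $m$ records. There is a dataset $z\le u$ with $|z|\le2|u|/\tau$ such that $\tau z$ is $(48\gamma,B)$-accurate for $u$, where
$$B=C\tau\gamma^{-1}\Lambda\ln^3(m/\gamma).$$

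*Proof.* Apply Lemma 6 to the support of $u$, with $n=m$. Form $z$ by keeping each record independently with probability $1/\tau$. By Bernstein's inequality, except with probability $2e^{-y}$,
$$|\tau z(A)-u(A)|\le\sqrt{2\tau u(A)y}+\tfrac23\tau y\le\xi u(A)+\tau y/\xi .$$
Take $y=3\ell(A)$. The total failure probability is at most $2e^{-2}<1/2$. By Markov's inequality, $|z|\le2|u|/\tau$ with probability at least $1/2$. So some $z$ satisfies both this bound and (4) with $s=3\tau/\xi$. ∎

### 4.2 A pure differentially private algorithm

Let $J=\lceil\log_2m\rceil$ and $\gamma=\varepsilon/(800J)$. Set
$$\alpha_0=\frac{\alpha}{J(J+1)},\qquad\delta_0=\frac{\delta}{J(J+1)},\qquad\tau=\left\lceil\frac{16\ln(2N+1)}{\alpha_0}\right\rceil,\qquad k_*=\frac{8\ln(1/\delta_0)}{\alpha_0}.$$
Let $B$ be as in Lemma 7. Put $\lambda_0=4JB+k_*\Lambda$ and $k_j=m/2^j$.

> **Figure 1: The pure mechanism.**
>
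> Start with $P(q)=m\Lambda b(q)$. Run the following phase $J+1$ times and output the last $\widehat h$.
>
> 1. Put $e(q)=96\gamma P(q)+2Bb(q)$. Call a dataset $g$ a *$j$-witness* for a vector $y$ if $|g|\le m$ and, for all $q$, both $q(g)\le P(q)$ and $|q(g)-q(y)|\le j\,e(q)$. Set $y_0=0$.
> 2. For $j=1,2,\dots$, as long as $k_{j-1}\ge k_*$:
>    - The candidates are the vectors $y=y_{j-1}+\tau z$ that have a $j$-witness, where $z\in\mathbb Z^{\mathcal X}$ and $\|z\|_1\le2k_{j-1}/\tau$.
>    - The score of $y$ is the least $\ell_1$ distance from $h$ to a $j$-witness for $y$.
>    - Choose $y_j$ by the exponential mechanism with parameter $\alpha_0$.
> 3. For the last vector $y_j$, let $\widehat h$ be its lexicographically first $j$-witness. Replace $P(q)$ by $q(\widehat h)+(\varepsilon/4)P(q)+\lambda_0b(q)$.

*Proof of Theorem 4(a).* The mechanism is well defined: the empty dataset is a $0$-witness for $y_0$, and $y_{j-1}$ is always a candidate in round $j$. Since $k_*>2$, a phase has at most $J$ rounds.

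**Privacy.** Candidates and witnesses depend only on earlier choices. Each score is a distance from $h$ to a public set, so it is $1$-Lipschitz. Composition over at most $J(J+1)$ choices gives $(\alpha,0)$-differential privacy.

**One phase.** Assume that every choice meets the guarantee of the exponential mechanism with failure probability $\delta_0$. This holds with probability at least $1-\delta$. Suppose that the phase starts with $q(h)\le P(q)$ for all $q$. For the first phase, this follows from (1).

We claim that $y_j$ has a $j$-witness within distance $k_j$ of $h$. For $j=0$, take the empty dataset. Suppose that $g$ is such a witness for $y_{j-1}$, and write $h-g=u^+-u^-$ in positive and negative parts. Since $u^+\le h$ and $u^-\le g$, we have $q(u^\pm)\le P(q)$.

Let $z^\pm$ be given by Lemma 7, and put $y=y_{j-1}+\tau(z^+-z^-)$. Then $\|z^+-z^-\|_1\le2k_{j-1}/\tau$, and
$$|q(h)-q(y)|\le(j-1)e(q)+2\big(48\gamma P(q)+Bb(q)\big)=j\,e(q).$$
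So $y$ is a candidate with score zero. There are at most $(2N+1)^{2k_{j-1}/\tau}$ candidates. The score of $y_j$ is therefore at most
$$\frac{2}{\alpha_0}\left(\frac{2k_{j-1}}{\tau}\ln(2N+1)+\ln\frac1{\delta_0}\right)\le\frac{k_{j-1}}4+\frac{k_*}4\le k_j .$$
This proves the claim.

At the end of the phase, $k_j<k_*$. Comparing $\widehat h$ with the witness from the claim, and using (1), gives
$$|q(\widehat h)-q(h)|\le2Je(q)+k_*\Lambda b(q)\le(\varepsilon/4)P(q)+\lambda_0b(q).\tag{5}$$

**All phases.** By (5), the updated function $P'$ satisfies
$$q(h)\le P'(q)\le q(h)+P(q)/2+2\lambda_0b(q).$$
After $J$ phases, $P(q)\le2q(h)+(4\lambda_0+\Lambda)b(q)$. Since $\Lambda\le\lambda_0$, inequality (5) for the last phase shows that the output is $(\varepsilon,3\lambda_0)$-accurate.

Finally, $\tau=O(J^2\ln N/\alpha)$, $1/\gamma=O(J/\varepsilon)$ and $\ln(m/\gamma)=O(L)$. These give the stated bound on $\lambda$. ∎

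### 4.3 A differentially private streaming algorithm

After many deletions, an estimate with small relative error for an earlier dataset can be useless for the current one. We therefore keep correcting a public estimate, while limiting how often any one record takes part in a correction.

Let $\xi=\varepsilon/3$ and $\eta=\xi/2$. Take $\mathcal A$ from Lemma 6 with $U=\mathcal X$ and $\gamma=\varepsilon/48$. Set
$$I=\lfloor\log_2m\rfloor+1,\qquad H=\left\lceil\frac{6\ln(mN)}{\eta^2}\right\rceil,\qquad\alpha_0=\frac{\alpha}{5IH+4\ln(1/\beta)},$$
$$R=TI+\left\lceil\frac{2m\ln(mN)}{\eta}\right\rceil,\qquad\kappa=\ln\frac{20R}{\delta}.$$

> **Figure 2: The turnstile mechanism.**
>
> There are $I$ levels. Each holds a private dataset $g$, initially empty, and a public vector $w$, initially $1/N$ in every coordinate. For $A\in\mathcal A$, the *violations* at a level are
> $$v(A,+)=g(A)-e^{\eta}w(A),\qquad v(A,-)=e^{-\eta}w(A)-g(A).$$
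> At each time, put new records in level 1 and remove deleted records from their levels. Then, for levels $1,\dots,I$ in order, repeat:
>
> 1. Draw an outcome with probability proportional to its weight. The outcome *stop* has weight $1$. The outcome $(A,\pm)$ has weight $\exp(\alpha_0v(A,\pm)-\ell(A)-\kappa)$.
> 2. On *stop*, go to the next level.
> 3. On $(A,\pm)$, multiply $w$ by $e^{\pm\eta}$ on $A$ and clip each coordinate to $[1/N,m]$. Every record of this level that lies in $A$ receives a *hit*. A record with $H$ hits at this level moves to the next level, or is discarded if this is level $I$.
>
> Output the sum of the $I$ public vectors. Halt if more than $R$ draws are needed in total.

*Proof of Theorem 4(b).*

**Privacy.** The outputs are functions of the transcript of draws. Given a transcript, the level and hit count of a record do not depend on any other record.

Fix two neighbouring streams, in either order, with transcript laws $\mathsf P$ and $\mathsf P'$. Given a prefix of the transcript, call an outcome of the next draw *special* if it hits the differing record in the stream that contains this record. Any transcript has at most $IH$ special outcomes. The two streams give the same weight to outcomes that are not special. Their weights on special outcomes differ by a factor $e^{\pm\alpha_0}$.

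Let $X_j$ indicate that draw $j$ is special, and let $\pi_j$ be the conditional probability of this under $\mathsf P$. The total weight under $\mathsf P'$ is at most $1+\pi_j(e^{\alpha_0}-1)\le e^{2\alpha_0\pi_j}$ times the total weight under $\mathsf P$. So every transcript satisfies
$$\ln\frac{\mathsf P}{\mathsf P'}\le\alpha_0IH+2\alpha_0\sum_j\pi_j .$$

The conditional mean of $e^{-X_j}$ is $1-(1-1/e)\pi_j\le e^{-\pi_j/2}$. Thus $\exp\sum_j(\pi_j/2-X_j)$ has mean at most $1$ under $\mathsf P$. Except with probability $\beta$, we have $\sum_j\pi_j\le2IH+2\ln(1/\beta)$, and then the log-ratio is at most $\alpha$. This proves $(\alpha,\beta)$-differential privacy.

**Bad draws.** Call a draw *bad* in either of two cases:

- it selects an update with violation at most $2$;
- it stops while some $v(A,\pm)$ exceeds $(\ell(A)+2\kappa)/\alpha_0$.

These have conditional probabilities at most $2e^{2-\kappa}$ and $e^{-\kappa}$. With probability at least $1-\delta$, no draw is bad. We assume this from now on.

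**Few records move.** For one level, consider the potential
$$\Psi=\sum_xw_x+\sum_xg_x\ln(m/w_x).$$
It starts at $1$ and is always at least $1$. An arriving record raises it by at most $\ln(mN)$. A departing record does not raise it.

For an update $(A,+)$, we have $w(A)\le e^{-\eta}(g(A)-2)$. Before clipping, $\Psi$ changes by
$$(e^\eta-1)w(A)-\eta g(A)\le-\tfrac{\eta^2}{3}g(A)-\eta .$$
Clipping at $m$ does not increase $\Psi$, because $y\mapsto y-g_x\ln y$ is increasing for $y\ge m\ge g_x$.

For an update $(A,-)$, we have $w(A)\ge e^\eta(g(A)+2)$. Before clipping, $\Psi$ changes by
$$-(1-e^{-\eta})w(A)+\eta g(A)\le-\tfrac{\eta^2}{2}g(A)-2\eta .$$
Clipping at $1/N$ raises each coordinate by at most $\eta/N$, and so raises $\Psi$ by at most $\eta$.

Thus every update causes $g(A)$ hits and lowers $\Psi$ by at least $\eta^2g(A)/3+\eta$. Suppose that $n_i$ records have entered level $i$ so far. Then this level has made at most $n_i\ln(mN)/\eta$ updates and at most $3n_i\ln(mN)/\eta^2$ hits. By the choice of $H$, at most $n_i/2$ records have moved on.

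Since $m/2^I<1$, no record is discarded. There are at most $2m\ln(mN)/\eta$ updates in all and at most $TI$ stops, so the mechanism never halts early.

**Accuracy.** When a level stops, it satisfies
$$|w(A)-g(A)|\le\xi g(A)+2(\ell(A)+2\kappa)/\alpha_0\quad\text{for all }A\in\mathcal A .$$
The levels partition the current dataset. Summing over them gives (4) with
$$s=2I(1+2\kappa)/\alpha_0=O\big(L'^{\,4}/(\alpha\varepsilon^2)\big).$$
Lemma 6 completes the proof. ∎

## 5 Impossibility of Differential Privacy with Smaller Error

We first show that the shattering ratio in Theorem 4 is necessary, for every family and every profile.

**Theorem 8.** Suppose that a $(1,1/10)$-differentially private mechanism returns a $(\gamma/60,\lambda)$-accurate table with probability at least $9/10$ on every dataset with at most $m$ records. Then $\lambda\ge\gamma\Lambda_\gamma/60$.

*Proof.* Otherwise there is a frame of size $k\le m$ and cost $t$ with $\lambda t\le\gamma k/60$. Run the mechanism on a uniformly random pattern $\sigma$. Guess any pattern for which the released table is accurate, or an arbitrary pattern if there is none. By Lemma 3, the guess differs from $\sigma$ in at most $k/10+k/10=k/5$ points in expectation.

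On the other hand, let $\pi$ be the probability that the guess is wrong at a given point. Privacy gives $1-\pi\le e\pi+1/10$. Hence $\pi\ge0.9/(1+e)>1/5$, a contradiction. ∎

Next we show that padding cannot be much smaller than sketch size. The statement has to range over subsets of the universe. Otherwise one could adjoin a single record on which every query is enormous and use it as the padding.

**Theorem 9.** Let $K\ge1$ and $\varepsilon\le c/\log^2m$. Suppose that every $U\subseteq\mathcal X$ admits a vector $p\ge0$ supported on $U$, with $|p|\le K$, and a $(1,1/10)$-differentially private mechanism with the following guarantee. On every dataset $h$ of at most $m$ records from $U$, with probability at least $9/10$, it returns a table such that $|a(q)-q(h)|\le\varepsilon q(h+p)$ for all $q$.

Then $\mathcal Q$ has $(S,\zeta)$-sketches for $m$ records, with
$$S=O\big(K\varepsilon^{-2}\ln^4(m/\varepsilon)\ln N\big),\qquad\zeta=O(\varepsilon\log^2m).$$

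*Proof.* Put $\gamma=60\varepsilon$, $\nu=\gamma^2/\ln^3(m/\gamma)$ and $n_0=96K/\nu$. Apply Theorem 8 on a subset of the universe, with its padding $p$, the profile $b(q)=q(p)$, and $\lambda=\varepsilon$. It shows that every frame of size $k\le m$ in this subset satisfies
$$\max_\sigma q_\sigma(p)\ge k.\tag{6}$$

**Half of a large set has small shattering ratio.** Let $U$ have $n$ points, where $n_0<n\le m$. Greedily remove from $U$ disjoint frames $\Gamma$ with $\max_\sigma q_\sigma(U)\le k_\Gamma/\nu$, until the remaining set $V$ contains no such frame. On the universe $V$, the profile $b(q)=q(U)$ has shattering ratio at most $\nu$. We claim that $|V|\ge n/2$.

Suppose not. Let $f=\sum_\Gamma\bar q_\Gamma$, summed over the removed frames, so that $f(U)\le n/\nu$. The set $U'=\{x\in U:f(x)\le4/\nu\}$ has at least $3n/4$ points. If $\Gamma$ has $k'_\Gamma$ points in $U'$, then $\sum_\Gamma k'_\Gamma\ge n/4$.

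Let $p$ be the padding for $U'$. By Markov's inequality, more than half of the patterns of $\Gamma$ satisfy $q_\sigma(p)\le3\bar q_\Gamma(p)$. Their traces on the $k'_\Gamma$ points in $U'$ make up more than half of all subsets of those points. By the Sauer-Shelah lemma, these traces shatter at least $k'_\Gamma/2$ points. Now (6) gives $k'_\Gamma/2\le3\bar q_\Gamma(p)$. Summing over $\Gamma$,
$$n/8\le3f(p)\le12K/\nu,$$
contrary to $n>n_0$. This proves the claim.

Apply Lemma 7 on the universe $V$, with $u=V$ and $\tau=2$. We obtain $Z\subseteq V$ with
$$|2q(Z)-q(V)|\le C\gamma\,q(U)\quad\text{for all }q.\tag{7}$$
The set $V\setminus Z$ satisfies the same bound, so we may assume that $|Z|\le|V|/2$.

**Building the sketch.** Given $h$, maintain a vector $w=w_0+2^ju$, where $w_0$ and $u$ are datasets. Start with $w_0=0$, $j=0$ and $u=h$. Let $U$ be the set of points where $u$ is odd.

- If $|U|>n_0$, take $V$ and $Z$ as above and replace $u$ by $u-V+2Z$. This at least halves $|U|$ and does not increase $|w|$. By (7), it changes each $q(w)$ by a factor $1\pm C\gamma$.
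- If $|U|\le n_0$, add $2^jU$ to $w_0$, replace $u$ by $(u-U)/2$, and increase $j$ by one. This does not change $w$.

Since $|w|\le m$ throughout, $u$ vanishes once $2^j>m$. There are $O(\log^2m)$ steps of the first kind, so the final vector is $(O(\gamma\log^2m),0)$-accurate for $h$. It is described by $O(\log m)$ sets of at most $n_0$ points, which take $O(n_0\log m\log N)$ bits. ∎

## 6 Analysis of Previously Known Sketches

**Sparsifiers.** A $\zeta$-sparsifier of $h$ is a non-negative reweighting of some of its records that is $(\zeta,0)$-accurate. Suppose that every record $x$ has a query with $q(x)\ge\max_yq(y)/\Delta>0$. Then all weights are at most $(1+\zeta)\Delta|h|$. Rounding them to multiples of $\zeta$ adds error at most $\zeta q(h)$.

Sparsifiers with $s$ records therefore give $(S,2\zeta)$-sketches for $6S$ records, with $S=O(s\log(N\Delta s/\zeta))$. Each family in Table 2 has sparsifiers with $n\cdot\mathrm{poly}(\log n,1/\zeta)$ records.

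| Records | Query | Sparsifier |
|---|---|---|
| vectors $x\in\mathbb R^n$, including graph edges | $\langle x,v\rangle^2$ | [BSS12] |
| vectors $x\in\mathbb R^n$ | $\lvert\langle x,v\rangle\rvert^r$ for fixed $1\le r<2$ | [BLM89, CP15] |
| hyperedges $x\subseteq[n]$ | $\max_{i,j\in x}(v_i-v_j)^2$ | [JLS23, Lee23] |
| norms on $\mathbb R^n$ | value at $v$ | [JLLS23] |
| symmetric submodular functions on subsets of $[n]$, zero at $\emptyset$ | value at a set | [JLLS23] |
| vectors $x\in\mathbb F_2^n$ | indicator of $\langle x,v\rangle\ne0$ | [KPS24] |

*Table 2: Families with nearly linear sparsifiers.*

**Corollary 10.** For every family in Table 2, on any universe of $N$ records, the guarantee of Theorem 5 holds with padding of weight
$$\frac n\alpha\cdot\mathrm{poly}\!\left(\frac1\varepsilon,\ \log\frac{nmN\Delta}{\delta}\right).$$
For turnstile streams, the logarithm also contains $T/\beta$.

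One can also bound the shattering ratio directly. We give two examples with the profile $b(q_v)=\|v\|_2^2$. In both, $sq_v=q_{\sqrt s\,v}$.

**Covariance queries.** Let the records lie in the Euclidean unit ball, and let $q_v(x)=\langle x,v\rangle^2$. Take a frame with points $x_1,\dots,x_k$ and cost $t$, and let $s_1,\dots,s_k$ be random signs. The function $\min(1,y^2)$ is $2$-Lipschitz, so the contraction inequality gives
$$\gamma k\le\mathbb E\sup_{\|v\|_2^2\le t}\sum_js_j\min(1,\langle x_j,v\rangle^2)\le2\sqrt{tk}.$$
Hence $\Lambda_\gamma\le4/\gamma^2$. By Theorem 4(b), the second-moment matrix $\Sigma$ of an arbitrary turnstile stream over this universe can be released at all times with
$$(1-\varepsilon)\Sigma-\lambda\mathbb I\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma+\lambda\mathbb I,\qquad\lambda=O\big(L'^{\,7}/(\alpha\varepsilon^4)\big).$$

**Directed hypergraphs.** A record is a pair $(E,E')$ of non-empty subsets of $[n]$, each of size at most $r$. Let $q_v(E,E')=\max_{i\in E,\,j\in E'}(v_i-v_j)_+^2$. Undirected hyperedges are the case $E=E'$.

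The function $\min(1,q_v)$ is $4$-Lipschitz in $v$ for the supremum norm. Round the vectors of a frame of cost $t$ toward zero, to multiples of $\gamma/5$. Distinct patterns still have distinct vectors. After division by $\gamma/5$, these are integer vectors with $\ell_1$ norm at most $25t/\gamma^2$. So $2^k\le(2n+1)^{25t/\gamma^2}$, and $\Lambda_\gamma=O(\gamma^{-2}\log n)$.

Here $\ln N=O(r\log n)$. Theorem 4(a) therefore preserves every directed cut $W$ within a factor $1\pm\varepsilon$ and additive error
$$r\,|W|\cdot\frac{\mathrm{polylog}(nm/(\varepsilon\delta))}{\alpha\varepsilon^3}.$$

## 7 Discussion and Open Problems

Theorems 5 and 9 show that the padding needed for privacy and the space needed for sketching are the same quantity, up to logarithmic factors and the dependence on accuracy and privacy parameters. Theorems 4 and 8 give the corresponding statement for arbitrary additive errors. Three questions remain.

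1. Our mechanisms search exponentially large sets, and the turnstile mechanism stores its input. Which families admit the same error in polynomial time, or in small space?
2. We have not determined the optimal powers of $1/\varepsilon$ and $\log m$.
3. The factor $\ln N$ in Theorem 4(a) cannot be removed under pure privacy, by the usual packing argument for point queries. Under approximate privacy, can it be reduced to $\sqrt{\ln N}$ for every family?
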